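# Pricing Hydrogen by Local Pressure: Competitive Guarantees for a Coupled Market on Nonlinear Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a coupled hydrogen and electricity market in which each pipeline station posts a hydrogen price determined by its current pressure alone. Firms compete à la Cournot in sales and take the posted prices as given. The network is passive and horizontal, may contain cycles, and obeys the nonlinear friction-dominated gas equations. We impose a common pressure band but no flow limits.

Suppose hydrogen has a known cost floor and value cap, with ratio $\theta$. We prove that equilibria exist and respect the pressure band. For every history of weather and demand, we compare their gains from trade with those of a clairvoyant planner whose electrolysers lose a fraction $\delta\le 1/2$ of their output. The planner gains at most $R$ times as much, up to a constant independent of the horizon. With $r=\ln\theta/\delta$ and a fixed band, we obtain $R=O(r^2)$ uniformly over all networks, and $R=r+O(1)$ on each network with fixed station capacities. No central operator achieves less than $r-2$, even with randomization and exact forecasts over a fixed window. The uniform bound extends to the semilinear Euler equations under a dissipative junction condition.

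## 1 Introduction

A hydrogen pipeline can absorb surplus renewable power and return it when wind and sun are scarce. The gas stored in the pipes, called linepack, is shared by all firms, and every injection or withdrawal changes the pressure for the others. Firms therefore need a signal that keeps the network safe and directs the gas to valuable uses. That signal has to be produced before future weather and demand are known.

Dvurechensky et al. [8] describe this market as a generalized Nash equilibrium problem. Their firms fix schedules in advance, and the gas equations are linearized and regularized on an acyclic network. An ideal congestion management is assumed to pass all constraints on to the firms. The authors name two directions for further work: nonlinear constraints, and a decision process in which nobody has the information to compute an equilibrium.

We address both by letting the pressure carry the information. Each station posts a price that decreases exponentially in its own pressure, with a fixed spread between buying and selling. In operation, the pipeline uses no forecast, no simulation and no communication between stations. Let $\theta$ be the ratio of a cap on the value of hydrogen to a floor on its cost. We compare the outcome with a planner who knows the future but loses a fraction $\delta\le1/2$ of the hydrogen it produces. For the nonlinear friction-dominated model and $r=\ln\theta/\delta$, we prove the following.

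- Equilibria exist, and all of them respect the pressure band (Theorem 3.3).
- On every network, they secure the planner's gains from trade up to a factor $O(r^2)$ and an additive constant. The implied constant depends only on the ratio of the pressure limits. The factor is $1$ if the planner is confined to a band that is narrower by a factor of order $r$ (Theorem 3.4).
- On each network with fixed station capacities, a suitable spread gives the factor $r+O(1)$. No policy with bounded look-ahead does better than $r-2$ (Theorems 3.4 and 3.5). Central control, knowledge of the firms' costs and forecasts over a fixed window therefore improve the worst-case ratio by at most an additive constant.

The loss $\delta$ is necessary, since without it no policy has a finite ratio. Throughout, the network is passive and horizontal, and flow limits are not imposed. Firms take hydrogen prices as given, as they take transmission fees in [10]. They settle in money, which replaces the private hydrogen balance of [8]. Gains are measured by the Cournot potential, and Corollary 3.9 gives a bound for social welfare.

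Recent work on existence [5] and computation [17] of such equilibria concerns linear state equations or constraints. With nonlinear gas physics, supporting prices can fail to exist even in the stationary case [9]. Transient nodal prices are computed from given forecasts in [20], and linear decision rules for linepack are designed in [7]. The order-preserving character of friction-dominated flow is used for robust feasibility in [14]. We know of no earlier competitive guarantee for a price rule on a nonlinear transient gas network.

The rule has precedents in other settings. Exponential prices for online allocation go back to [2], control by local backlog to [3, 18], and grid frequency serves as a signal in [19]. The closest work is that of Azar, Buchbinder, Levin and Vardi [4] on a retailer with warehouses. It contains prices exponential in the inventory, the spread, a handicapped benchmark, and upper and lower bounds of order $\ln\theta/\delta$. Their upper bound uses linear programming duality, and each inventory changes only through its own trades. In a pipeline the inventory is a field that moves according to a nonlinear PDE, and gas cannot be routed. Our main new ingredient is a function of the actual and the planner's pressure that nonlinear friction always dissipates (Lemma 3.8).

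Section 2 sets up the model. Section 3 contains the results and proofs, including an extension to gas with inertia. Section 4 lists open questions.

## 2 Equilibrium model

### 2.1 Network topology

The hydrogen network is a finite connected graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with cycles. We regard it as a metric space by identifying each pipe $e$ with an interval $[0,\ell_e]$. Pipes are horizontal and have diameter $d_e$, cross section $A_e$ and friction coefficient $\lambda_e$.

Stations occupy two disjoint nonempty sets of nodes. The *entries* $\mathcal V^{\rm in}$ are the power-to-gas stations. The *exits* $\mathcal V^{\rm out}$ are the gas-to-power stations and hydrogen sale nodes.

### 2.2 Agents' decisions and objective

**Decisions.** At time $t\in[0,T]$, each of $N$ firms chooses generation, sales and conversion, $u_i=(g_i,s_i,c_i)$. The joint decision $u$ lies in a set $U(t)\subset\mathbb R^n$. As in [8], this set is given by capacity bounds, each firm's electricity balance and the linear line limits of the power grid, and it contains $0$. Capacities may vary with the weather. A *schedule* is a measurable function with $u(t)\in U(t)$ a.e.

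The mass of hydrogen per unit time passing through station $\nu$ is a linear function $m_\nu(u)\ge0$. Depending on the station, it equals $\eta_\nu\sum_i c_{i\nu}$, $\eta_\nu\sum_i g_{i\nu}$ or $\eta_\nu\sum_i s_{i\nu}$, where $\eta_\nu$ is a conversion factor.

**Objective.** At a sale node, consumers pay $a_\nu(t)-b_\nu(t)S_\nu$ per unit, where $S_\nu=\sum_i s_{i\nu}$ and $b_\nu\ge0$. Each firm has linear costs, whose sum over the firms is $C(t,u)$. A unilateral deviation changes a firm's profit by the same amount as it changes the potential [15]

$$
w(t,u)=\sum_\nu\Big(a_\nu S_\nu-\frac{b_\nu}{2}\Big(S_\nu^2+\sum_i s_{i\nu}^2\Big)\Big)-C(t,u). \tag{1}
$$

We call $(U(\cdot),w)$ a *market history*. Except in Corollary 3.9(b), we use only the properties in Assumption 3.1. Thus $w$ may also be the social welfare of a competitive market.

### 2.3 Operational constraints

With sound speed $\hat c$, pressure and mass flow obey the friction-dominated model [6]

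$$
\frac{A_e}{\hat c^2}\,p_t+q_x=0,\qquad p_x=-\frac{\lambda_e\hat c^2}{2d_eA_e^2}\,\frac{q|q|}{p}. \tag{2}
$$

At each node the pressure is continuous, and the arriving mass flow equals the net withdrawal $\hat q_\nu$. The pressure must stay in a band $I=[p_-,p_+]$ of width $\Delta$. The planner is given a band $I^*=[z_-,z_+]$ of width $\Delta^*$. The main case is $I^*=I$.

Set $\varphi_\alpha(X)=\operatorname{sgn}(X)|X|^\alpha$. On pipe $e$, set $K=A_e\sqrt{2d_e/\lambda_e}/\hat c$ and $d\mu=A_e\hat c^{-2}dx$. Then $q=-K\sqrt p\,\varphi_{1/2}(p_x)$, and $\int p\,d\mu$ is the mass of gas. Let $\varrho(p)=\sqrt p$ on the convex hull of $I\cup I^*$, extended continuously by constants.

A *flow* with bounded withdrawals $\hat q$ is a function $p$ in the space $\mathcal W$ of Appendix A such that, for a.e. $t$,

$$
\langle p_t,\psi\rangle+\int_{\mathcal G}K\varrho(p)\,\varphi_{1/2}(p_x)\,\psi_x\,dx+\sum_\nu \hat q_\nu\,\psi(\nu)=0\qquad\forall\psi\in V. \tag{3}
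$$

A decision $u$ produces the withdrawals

$$
\hat q_\nu(u)=m_\nu(u)\ \text{ at exits},\qquad \hat q_\nu(u)=-m_\nu(u)\ \text{ at entries}, \tag{4}
$$

and none at other nodes.

### 2.4 The overall model

**Prices.** Fix $0<\pi_-<\pi_+$, put $\theta=\pi_+/\pi_-$, and choose $\delta\in(0,1)$ and $\beta\in[1-\delta,1)$. Define

$$
\Pi(p)=\pi_+\exp\big(-k(p-p_-)\big),\qquad k=\frac{\ln(\beta\theta)}{\Delta}, \tag{5}
$$

on $[p_--\Delta,p_++\Delta]$, and extend it continuously by constants. An exit sells hydrogen to the firms at $\Pi(p(\nu,t))$, and an entry buys it at $\beta\Pi(p(\nu,t))$. Note that $\Pi(p_-)=\pi_+$ and $\beta\Pi(p_+)=\pi_-$. At these prices, the net payment for a decision $v$ is

$$
P_t(v)=\sum_{\nu\in\mathcal V^{\rm out}}\Pi(p(\nu,t))\,m_\nu(v)-\beta\sum_{\nu\in\mathcal V^{\rm in}}\Pi(p(\nu,t))\,m_\nu(v). \tag{6}
$$

**Equilibrium.** An *equilibrium* consists of a schedule $u$ and a flow $p$ with withdrawals $\hat q(u)$ and $p(\cdot,0)=p_0$, such that

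$$
u(t)\in\operatorname*{argmax}_{v\in U(t)}\ \big(w(t,v)-P_t(v)\big)\qquad\text{for a.e. }t. \tag{7}
$$

For the potential (1), this says that $u(t)$ is a variational equilibrium of the Cournot game at the posted prices. In particular, no firm gains by a feasible unilateral deviation at those prices. The firms face no gas constraint.

**Benchmark.** A *benchmark* is a schedule $v$ for which there is a flow $z$ with values in $I^*$, arbitrary initial state, and withdrawals

$$
\hat q^*_\nu=m_\nu(v)\ \text{ at exits},\qquad \hat q^*_\nu=-(1-\delta)m_\nu(v)\ \text{ at entries}. \tag{8}
$$

It may depend on the whole market history. Let $w_0(t)$ be the maximum of $w(t,\cdot)$ over the decisions in $U(t)$ with all $m_\nu=0$. The *gain from trade* of a schedule is

$$
J(v)=\int_0^T\big(w(t,v(t))-w_0(t)\big)\,dt .
$$

It measures only what the pipeline adds to the electricity market.

## 3 Existence and efficiency of equilibria

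### 3.1 Assumptions and main results

**Assumption 3.1.**

(i) *(Gas network)* All pipe parameters and $\hat c$ are positive. The bands have positive width and lie in $(0,\infty)$. The initial pressure $p_0$ is measurable with values in $I$.

(ii) *(Market)* The sets $U(t)$ are nonempty, compact and convex, depend measurably on $t$, and lie in a fixed closed ball. On this ball, $w$ is bounded, measurable in $t$, and continuous and concave in $u$. The $m_\nu$ are linear and satisfy $m_\nu\ge0$ and $\sum_\nu m_\nu\le m^{\max}$ on $U(t)$, where $m^{\max}>0$.

(iii) *(Price range)* We have $(1-\delta)\theta\ge3$. For every $u\in U(t)$ and every station $\nu$, there is $u'\in U(t)$ with $m_\nu(u')=0$, the same flows at all other stations, and

$$
w(t,u')\ge w(t,u)+\pi_-m_\nu(u)\ \ (\nu\in\mathcal V^{\rm in}),\qquad
w(t,u')\ge w(t,u)-\pi_+m_\nu(u)\ \ (\nu\in\mathcal V^{\rm out}).
$$

**Remark 3.2.** Part (iii) says that a unit of hydrogen costs at least $\pi_-$ and is worth at most $\pi_+$. The condition on $\theta$ can be met by enlarging $\pi_+$. The rest holds in the Cournot market under three conditions:

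- Conversion costs at least $\eta_\nu\pi_-$ per unit of power, and an electrolyser may instead discard the power it draws at no cost.
- A gas-to-power plant may burn a reserve fuel at an extra cost of at most $\eta_\nu\pi_+$ per unit of power.
- At hydrogen sale nodes, $a_\nu\le\eta_\nu\pi_+$.

Each station can then stop its hydrogen flow without changing any power flow.

Let $M=\mu(\mathcal G)\Delta$ be the working linepack and $B=\pi_+M$ its value at the cap. Put

$$
r=\frac{\Delta^*}{\Delta}\,\frac{\ln\theta}{\delta},\qquad
\chi=\Big(\frac{\max(I\cup I^*)}{\min(I\cup I^*)}\Big)^{1/2},\qquad
\Gamma=\frac{m^{\max}}{c_{\mathcal G}\sqrt{p_-\Delta^*}},
$$

where

$$
c_{\mathcal G}=\inf\Big\{\int_{\mathcal G}K|\psi_x|^{3/2}dx:\ \psi\in V,\ \max\psi-\min\psi=1\Big\}.
$$

Hölder's inequality and connectedness give $c_{\mathcal G}>0$. The number $\Gamma$ compares the capacity of the stations with the transport capacity between the two worst connected points.

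**Theorem 3.3.** *Under Assumption 3.1, an equilibrium exists for every $\beta\in[1-\delta,1)$. In every equilibrium, $p$ takes values in $I$, and the operator's receipts satisfy $\int_0^\tau P_t(u(t))\,dt\ge-B$ for all $\tau\le T$.*

**Theorem 3.4.** *Under Assumption 3.1, every equilibrium $(u,p)$ and every benchmark $v$ satisfy*

$$
J(v)\le R\,\big(J(u)+B\big) \tag{9}
$$

*in each of the following cases.*

*(a) $\beta=\sqrt{1-\delta}$ and*

$$
R=R_1:=\max\Big\{1,\ \frac{\chi\sqrt{2r}}{1-\delta},\ \frac{4\chi^2r^2}{1-\delta}\Big\}.
$$

*(b) $\beta$ is given by (16) below, which involves only $r,\delta,\Gamma$, and*

$$
R=R_2:=\max\Big\{1,\ r+\frac{2\Gamma^2}{(1-\delta)^2}\Big\}.
$$

In (a), neither the price rule nor the ratio depends on the graph, the pipes, the firms or the horizon.

A *policy with look-ahead $T_0$* assigns to each market history a possibly random schedule that has a flow starting at $p_0$ and staying in $I$. The law of the schedule on $[0,t]$ may depend only on the history on $[0,t+T_0]$. The policy may know the network and the horizon.

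**Theorem 3.5.** *Fix a network as in Assumption 3.1(i), a capacity $m^{\max}>0$, a price range with $(1-\delta)\theta\ge3$, and $T_0<\infty$. Suppose a policy with look-ahead $T_0$ satisfies $J(v)\le R\,\mathbb E J(u)+B'$ for all horizons, all market histories satisfying Assumption 3.1 and all benchmarks, with constants $R\ge0$ and $B'$. Then*

$$
R\ \ge\ \frac{\Delta^*}{\Delta}\,\frac{\ln((1-\delta)\theta)}{\delta}\ \ge\ r-\frac{\Delta^*}{(1-\delta)\Delta}.
$$

*For $\delta=0$, no such constants exist.*

Concatenating equilibria over intervals of length $T_0$ turns the price rule into a policy, for any $T_0>0$. Hence, for $I^*=I$ and $\delta\le1/2$, the best ratio over all policies and the ratio of the price rule in (b) both lie in

$$
[\,r-2,\ r+8\Gamma^2\,].
$$

For $\delta\le1/2$, we also have $R_1=1$ whenever $\Delta^*/\Delta\le\delta/(8\chi^2\ln\theta)$. No policy attains the ratio $1$ if $\Delta^*/\Delta>\delta/\ln((1-\delta)\theta)$. These thresholds differ by a factor bounded in terms of $\chi$ alone.

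### 3.2 Existence of solutions

**Lemma 3.6.** *Let Assumption 3.1(ii) hold, let $f_\nu:\mathbb R\to\mathbb R$ be bounded and continuous, and let $p_0\in H$. Then there are a schedule $u$ and a flow $p$ with withdrawals $\hat q(u)$ and initial state $p_0$ such that, for a.e. $t$, the decision $u(t)$ maximizes $w(t,\cdot)-\sum_\nu f_\nu(p(\nu,t))m_\nu(\cdot)$ over $U(t)$.*

*Proof.* Let $\mathcal X=L^{3/2}(0,T;C(\mathcal G))$. Let $\mathcal U$ be the set of schedules with the weak topology of $L^2$. It is nonempty, convex, compact and metrizable.

For $y\in\mathcal X$ and $u\in\mathcal U$, consider (3) with $\varrho(y)$ in place of $\varrho(p)$. This is a parabolic $3/2$-Laplace equation with a measurable coefficient between positive constants and a right-hand side in $L^\infty(0,T;V^*)$. By the theory of monotone evolution equations [13, Ch. 2], [16, Ch. 8], it has a unique solution $\mathcal S(y,u)\in\mathcal W$ with initial state $p_0$. Testing with the solution gives

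$$
\tfrac12\tfrac{d}{dt}\|p\|_H^2+c\,\|p_x\|_{L^{3/2}}^{3/2}\le c'\big(\|p\|_H+\|p_x\|_{L^{3/2}}\big),
$$

with $c,c'>0$ independent of $(y,u)$. By Young's and Gronwall's inequalities and the equation, all solutions lie in one closed ball $\mathcal K$ of $\mathcal W$. This ball is compact in $\mathcal X$.

To see that $\mathcal S$ is continuous, let $y^n\to y$ in $\mathcal X$ and $u^n\rightharpoonup u$. Put $p^n=\mathcal S(y^n,u^n)$ and $p=\mathcal S(y,u)$, and take any subsequence along which $p^n$ converges in $\mathcal X$. Monotonicity of $\varphi_{1/2}$ gives

$$
\tfrac12\|(p^n-p)(\tau)\|_H^2\le\int_0^\tau\!\!\int_{\mathcal G}K|\varrho(y^n)-\varrho(y)|\,|p_x|^{1/2}|p^n_x-p_x|\,dx\,dt-\sum_\nu\int_0^\tau\hat q_\nu(u^n-u)\,(p^n-p)(\nu)\,dt .
$$

The first term tends to zero by Hölder's inequality and dominated convergence. The second pairs a weak-$*$ null sequence in $L^\infty$ with a strongly convergent one. So the limit of the subsequence is $p$, and $\mathcal S$ is continuous.

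Let $\mathcal M(y)$ be the set of maximizers over $\mathcal U$ of

$$
\int_0^T\Big(w(t,u)-\sum_\nu f_\nu(y(\nu,t))\,m_\nu(u)\Big)dt .
$$

The first part of this functional is concave and weakly upper semicontinuous. The second is linear in $u$ and jointly continuous on $\mathcal K\times\mathcal U$. Hence $\mathcal M$ has nonempty convex values and a closed graph.

The Kakutani–Fan–Glicksberg theorem [1, Ch. 17] gives a fixed point of $(y,u)\mapsto\{\mathcal S(y,u)\}\times\mathcal M(y)$ on the compact convex set $\mathcal K\times\mathcal U$. By the measurable maximum theorem [1, Ch. 18], a maximizer of the integral maximizes the integrand a.e. ∎

**Lemma 3.7.** *Let a flow start with values in $[y_-,y_+]$. Suppose that, for a.e. $t$, we have $\hat q_\nu\ge0$ whenever $p(\nu,t)>y_+$ and $\hat q_\nu\le0$ whenever $p(\nu,t)<y_-$. Then the flow stays in $[y_-,y_+]$.*

*Proof.* Take a convex $G\in C^2(\mathbb R)$ with bounded second derivative that vanishes on the interval and is positive outside. By Lemma A.1 and (3),

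$$
\frac{d}{dt}\int G(p)\,d\mu=-\int K\varrho(p)G''(p)|p_x|^{3/2}dx-\sum_\nu\hat q_\nu G'(p(\nu))\le0 .
$$

The integral of $G(p)$ vanishes initially, and therefore at all times. ∎

**Proof of Theorem 3.3.** Lemma 3.6, with $f_\nu=\Pi$ at exits and $f_\nu=-\beta\Pi$ at entries, gives an equilibrium.

Consider any equilibrium. If $p(\nu,t)>p_+$ at an entry, the posted price is below $\pi_-$. Then $m_\nu(u(t))=0$, since otherwise the decision $u'$ of Assumption 3.1(iii) would contradict (7). Likewise, $m_\nu(u(t))=0$ at an exit with $p(\nu,t)<p_-$. By Lemma 3.7, $p$ stays in $I$.

Put $\Lambda(t)=\int\Pi(p)\,d\mu$. Since $\Pi'=-k\Pi$ on $I$,

$$
\Lambda'=k\Big(\sum_\nu\Pi(p(\nu))\,\hat q_\nu(u)-\mathcal D\Big),\qquad
\mathcal D:=k\int K\sqrt p\;\Pi(p)\,|p_x|^{3/2}dx\ge0. \tag{10}
$$

In particular, $\Lambda'\le kP_t(u)$. Moreover, $\beta\theta\ge3$ gives

$$
0\le\frac{\Lambda}{k}\le\frac{\pi_+M}{\ln(\beta\theta)}\le B. \tag{11}
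$$

Integration yields the bound on receipts. ∎

### 3.3 Proof of efficiency

**Reduction to payments.** It suffices to prove

$$
\int_0^TP_t(v(t))\,dt\le R\Big(\int_0^TP_t(u(t))\,dt+B\Big), \tag{12}
$$

where both sides use the equilibrium prices. Indeed, (7) gives

$$
w(t,v)-w_0-P_t(v)\le w(t,u)-w_0-P_t(u).
$$

The right-hand side is nonnegative, because a decision without hydrogen flows incurs no payment. We may therefore multiply it by $R\ge1$. Integrating and adding (12) gives (9).

**A dissipated function of two pressures.** Let $\beta=\sqrt{1-\delta}$, $R=R_1$ and $\vartheta=k\Delta^*/(1-\beta)$. Since $k\Delta^*\le r\delta$ and $1-\beta\ge\delta/2$, we have $\vartheta\le2r$. Hence

$$
\beta^2R\ge\max\{\chi\sqrt\vartheta,\ \chi^2\vartheta^2\}\ge\vartheta. \tag{13}
$$

On $I\times I^*$ define

$$
\Psi(p,z)=\Pi(p)\,h(z),\qquad h(z)=\frac{\beta R}{k}+(z-z_-)+\frac{k}{2\beta\vartheta}(z-z_-)^2 .
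$$

Subscripts $1,2$ on $\Psi$ denote partial derivatives. We have $h'(z_+)=1/\beta$, so $kh(z_+)\le\beta R+(1-\beta)\vartheta/\beta\le R$. Thus

$$
1\le h'\le1/\beta,\qquad \beta R\le kh\le R\qquad\text{on }I^*. \tag{14}
$$

**Lemma 3.8.** *Let $(\alpha,\varkappa)$ be $(\tfrac12,\chi)$, $(1,1)$ or $(2,\chi^2)$. Let $\omega,\omega^*>0$ satisfy $1/\varkappa\le\omega/\omega^*\le\varkappa$. Then, on $I\times I^*$ and for all $X,Y\in\mathbb R$,*

$$
\omega\varphi_\alpha(X)\,(\Psi_{11}X+\Psi_{12}Y)+\omega^*\varphi_\alpha(Y)\,(\Psi_{12}X+\Psi_{22}Y)\ge0 .
$$

*In particular, $\Psi$ is convex.*

*Proof.* By (14), we have $\Psi_{11}\ge k\Pi\beta R$ and $|\Psi_{12}|\le k\Pi/\beta$, while $\Psi_{22}=k\Pi/(\beta\vartheta)$. The expression is therefore at least $k\Pi/\beta$ times

$$
Z_1+Z_2-\omega|X|^\alpha|Y|-\omega^*|X||Y|^\alpha,\qquad
Z_1=\beta^2R\,\omega|X|^{1+\alpha},\quad Z_2=\frac{\omega^*}{\vartheta}|Y|^{1+\alpha}.
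$$

In all three cases, (13) implies $(\beta^2R)^\alpha\ge\varkappa\vartheta$ and $\beta^2R\ge\varkappa\vartheta^\alpha$. With Young's inequality, these give

$$
\omega|X|^\alpha|Y|\le(Z_1^\alpha Z_2)^{\frac1{1+\alpha}}\le\frac{\alpha Z_1+Z_2}{1+\alpha},\qquad
\omega^*|X||Y|^\alpha\le(Z_1Z_2^\alpha)^{\frac1{1+\alpha}}\le\frac{Z_1+\alpha Z_2}{1+\alpha}.
$$

The two bounds add up to $Z_1+Z_2$. The case $\alpha=1$ says that the Hessian is positive semidefinite. ∎

**Proof of Theorem 3.4(a).** Let $z$ be the flow of the benchmark and $E(t)=\int\Psi(p,z)\,d\mu$. By (11) and (14), $0\le E\le RB$.

Apply Lemma A.1, testing the equation for $p$ with $\Psi_1(p,z)$ and the equation for $z$ with $\Psi_2(p,z)$. The pipe terms give minus the integral of the expression in Lemma 3.8, with

$$
\alpha=\tfrac12,\quad X=p_x,\quad Y=z_x,\quad \omega=K\sqrt p,\quad \omega^*=K\sqrt z .
$$

They are nonpositive, so

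$$
E'\le\sum_\nu\Pi(p(\nu))\Big(kh(z(\nu))\,\hat q_\nu(u)-h'(z(\nu))\,\hat q_\nu^*\Big). \tag{15}
$$

By (4), (8) and (14), the bracket is at most $R\,m_\nu(u)-m_\nu(v)$ at an exit. At an entry it is at most $-\beta R\,m_\nu(u)+\beta m_\nu(v)$, because $(1-\delta)/\beta=\beta$. Hence $E'\le RP_t(u)-P_t(v)$, and integration gives (12). ∎

**Proof of Theorem 3.4(b).** Let $R=R_2$ and set

$$
\gamma_0=\frac{2\Gamma^2}{(1-\delta)^2},\qquad \zeta=\frac\delta2\,\frac{\gamma_0}{r+\gamma_0},\qquad \sigma=\frac1{1-\zeta},\qquad\beta=\sigma^2(1-\delta). \tag{16}
$$

Since $(1-\zeta)^2-(1-\delta)\ge\delta-2\zeta>0$, we have $1-\delta<\beta<1$ and $\sigma/(1-\beta)\le1/(\delta-2\zeta)$. Using $k\Delta^*\le r\delta$, we obtain

$$
\frac{\sigma k\Delta^*}{1-\beta}\le r+\gamma_0\le R,\qquad
\frac\Gamma\beta\sqrt{\frac{k\Delta^*}{\zeta}}\le\sqrt{r(r+\gamma_0)}\le R. \tag{17}
$$

Let $\bar z(t)$ and $\bar\Pi(t)$ be the $\mu$-averages of $z$ and $\Pi(p)$. This time take

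$$
h(z)=\frac{\beta R}{k}+\sigma(z-z_-),\qquad E(t)=\Lambda(t)\,h(\bar z(t)).
$$

The first inequality in (17) gives $\beta R\le kh\le R$ on $I^*$, so again $0\le E\le RB$. Testing the equation for $z$ with $1$ gives $\mu(\mathcal G)\bar z'=-\sum_\nu\hat q^*_\nu$. Together with (10), this yields

$$
E'\le RP_t(u)-\beta R\,\mathcal D-\sigma\bar\Pi\sum_\nu\hat q_\nu^* . \tag{18}
$$

Let $\Pi^{\max}$ and $\Pi^{\min}$ be the extrema of $\Pi(p(\cdot,t))$. Since $\beta=\sigma^2(1-\delta)$ and $\sigma(1-\delta)\le1$,

$$
\begin{aligned}
P_t(v)-\sigma\bar\Pi\sum_\nu\hat q^*_\nu
&=\sum_{\mathcal V^{\rm out}}\big(\Pi(p(\nu))-\sigma\bar\Pi\big)m_\nu(v)
+\sigma(1-\delta)\sum_{\mathcal V^{\rm in}}\big(\bar\Pi-\sigma\Pi(p(\nu))\big)m_\nu(v)\\
&\le m^{\max}\,(\Pi^{\max}-\sigma\Pi^{\min})_+ .
\end{aligned}
$$

We claim that the last term is at most $\beta R\,\mathcal D$. If it is positive, then $O:=\Pi^{\max}-\Pi^{\min}>\zeta\Pi^{\max}$, and

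$$
\mathcal D=\int K\sqrt{\frac{p}{k\Pi(p)}}\;|\partial_x\Pi(p)|^{3/2}dx
\ge c_{\mathcal G}\sqrt{\frac{p_-}{k\Pi^{\max}}}\;O^{3/2}
\ge c_{\mathcal G}\sqrt{\frac{p_-\zeta}{k}}\;O .
$$

The second inequality in (17) now gives $\beta R\,\mathcal D\ge m^{\max}O$, which proves the claim. So (18) implies $E'\le RP_t(u)-P_t(v)$, and (12) follows. ∎

This proof uses only the planner's total mass balance. Part (b) therefore also holds against a planner who can move gas instantly. In addition, the bounds in Theorems 3.3 and 3.4 use the market only through (7), the properties of the $m_\nu$ and Assumption 3.1(iii). Convexity is needed there only for existence.

**Corollary 3.9.** *Let Assumption 3.1 hold and let $(u,p)$ be an equilibrium.*

*(a) Let $\beta=\sqrt{1-\delta}$. Let $v$ be a schedule that has a flow in $I^*$ with the lossless withdrawals (4). Then*

$$
J(v)\le R_1\big(J(u)+B\big)+\frac{\delta\pi_+}{\beta}\int_0^T\sum_{\nu\in\mathcal V^{\rm in}}m_\nu(v)\,dt .
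$$

*(b) In the Cournot market (1), let $W=\sum_\nu(a_\nu S_\nu-b_\nu S_\nu^2/2)-C$ be social welfare. With $\beta$ and $R$ as in either part of Theorem 3.4, every benchmark satisfies*

$$
\int_0^TW(t,v)\,dt\le\max\{R,\tfrac32\}\Big(\int_0^TW(t,u)\,dt+B\Big).
$$

Part (a) covers any equilibrium of a perfect-foresight game with the physics (2) and the band $I^*$, whatever further constraints that game imposes. The factor $3/2$ in (b) is the known loss from Cournot competition with affine demand [12].

*Proof.* (a) In (15), the benchmark's term at an entry is now at most $\Pi m_\nu(v)/\beta=(\beta+\delta/\beta)\Pi m_\nu(v)$, and $\Pi\le\pi_+$. The rest of the proof is unchanged.

(b) Fix $t$. Let $s_\nu,s'_\nu\in\mathbb R_+^N$ be the sales under $u$ and $v$, with totals $S_\nu,S'_\nu$. The quadratic function $f=w-P_t$ is maximized at $u$ over a convex set, so

$$
f(v)\le f(u)-\tfrac12\sum_\nu b_\nu\big((S'_\nu-S_\nu)^2+|s'_\nu-s_\nu|^2\big).
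$$

Put $\tilde f=W-P_t=f+\frac12\sum_\nu b_\nu\sum_i s_{i\nu}^2$. The same inequality for the decision $0$ gives

$$
\tilde f(u)\ge\sum_\nu b_\nu\big(\tfrac12S_\nu^2+|s_\nu|^2\big)\ge0 .
$$

Using $s_\nu\cdot s'_\nu\le|s_\nu|S'_\nu$ and maximizing over $S'_\nu$, we get

$$
\tilde f(v)-\tilde f(u)\le\sum_\nu b_\nu\big(s_\nu\cdot s'_\nu-|s_\nu|^2-\tfrac12(S'_\nu-S_\nu)^2\big)
\le\sum_\nu b_\nu\big(|s_\nu|S_\nu-\tfrac12|s_\nu|^2\big)\le\tfrac12\tilde f(u).
$$

The last step uses $|s_\nu|S_\nu\le S_\nu^2/4+|s_\nu|^2$. Now integrate and add (12), whose right-hand side is nonnegative by Theorem 3.3. ∎

### 3.4 Proof of the lower bound

We prove Theorem 3.5, allowing $\delta\in[0,1)$. Let $M^*=\mu(\mathcal G)\Delta^*$. Choose $\gamma$ with $1/(1-\delta)<\gamma<\theta$, and put

$$
L=\ln(\theta/\gamma),\qquad F(\xi)=\pi_-\exp(L\xi)\quad(0\le\xi\le1).
$$

Fix $\varepsilon\in(0,1/2)$ so small that

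$$
c_0:=(1-2\varepsilon)\gamma\exp(-L\varepsilon)-\frac{\exp(L\varepsilon)}{1-\delta}>0 .
$$

Select an entry $\nu_1$ and an exit $\nu_2$.

**Filling and emptying.** Let $c=(1-\delta)m^{\max}/\Delta^*$. From any state in $I^*$, inject at $\nu_1$ at the physical rate

$$
j=c\,\min\{(z_+-z(\nu_1,t))_+,\ \Delta^*\}.
$$

Such a flow exists by Lemma 3.6, applied to the decision $j\in[0,c\Delta^*]$ with $w=-j^2/2$ and $f_{\nu_1}$ equal to minus this feedback. It stays in $I^*$ by Lemma 3.7, and

$$
\frac{d}{dt}\,\frac12\int(z_+-z)^2d\mu=-\int K\sqrt z\,|z_x|^{3/2}dx-c\,(z_+-z(\nu_1))^2 .
$$

The time integral of the two dissipation terms is at most $M^*\Delta^*/2$. When both terms are small, $z$ is uniformly close to $z_+$, because $\mathcal G$ is connected. So there is $\tau$, independent of the initial state, such that $z\ge z_+-\varepsilon\Delta^*$ everywhere at some time before $\tau$. The mass is nondecreasing, so at time $\tau$ it is within $\varepsilon M^*$ of its maximum.

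In the same way, after enlarging $\tau$, withdrawal at $\nu_2$ brings the mass within $\varepsilon M^*$ of its minimum. Flows without withdrawals exist and stay in $I^*$ by the same two lemmas.

**The market history.** Let

$$
\xi(t)=\frac1M\,\mathbb E\int(p_+-p)\,d\mu\in[0,1]
$$

be the expected empty fraction of the network under the policy. The history consists of periods of length $\tau$, each preceded by an idle time $T_0+1$ in which $U(t)=\{0\}$ and $w=0$. There are two kinds of period, and $\xi$ below denotes the value at the start of the period.

- In a *supply period*, the only option is to inject at $\nu_1$ at a rate up to $m^{\max}$, at unit cost $F(\xi)\ge\pi_-$.
- In a *demand period*, the only option is to withdraw at $\nu_2$ at a rate up to $m^{\max}$, at unit value $\gamma F(\xi)\le\pi_+$.

Such histories satisfy Assumption 3.1, with $w_0=0$. A *phase* repeats one kind of period, up to and including the first period in which $\xi$ changes by less than $\varepsilon$. It has at most $1+1/\varepsilon$ periods.

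Fix $n\in\mathbb N$ and $T=2n(1+1/\varepsilon)(\tau+T_0+1)$. We run $n$ supply phases, each followed by a demand phase, and then stay idle. Because of the idle times, the value of $\xi$ at the end of a period does not depend on later periods. The history is therefore well defined by induction, and it is deterministic.

**The policy's gain.** Let $F_j^-$ and $F_j^+$ be the values of $F(\xi)$ after the $j$th supply and demand phase, respectively. Put $F_0^+=F(\xi(0))$ and $\Sigma=\sum_{j=1}^n(F_j^+-F_j^-)\ge0$.

Consider a period in which $\xi$ moves to $\xi'$. Convexity of $F$ gives $F(\xi)(\xi'-\xi)\le(F(\xi')-F(\xi))/L$. The expected gain is $MF(\xi)(\xi'-\xi)$ in a supply period and $\gamma MF(\xi)(\xi'-\xi)$ in a demand period. Summing, we find

$$
\mathbb EJ(u)\le\frac ML\sum_{j=1}^n\Big(\gamma(F_j^+-F_j^-)-(F_{j-1}^+-F_j^-)\Big)\le\frac ML\big((\gamma-1)\Sigma+\pi_+\big).
$$

**The planner's gain.** The planner trades only in the last period of each phase, filling or emptying as above. In the $j$th supply phase it buys at most $M^*/(1-\delta)$, at a unit cost of at most $\exp(L\varepsilon)F_j^-$. In the $j$th demand phase it sells at least $(1-2\varepsilon)M^*$, at a unit value of at least $\gamma\exp(-L\varepsilon)F_j^+$. Hence

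$$
J(v)\ge M^*\Big(\frac{\Sigma}{1-\delta}+c_0\pi_-n\Big).
$$

If $R(\gamma-1)M/L\le M^*/(1-\delta)$, then $J(v)-R\,\mathbb EJ(u)\to\infty$ as $n\to\infty$, a contradiction. Therefore

$$
R>\frac{\Delta^*}{\Delta}\,\frac{\ln(\theta/\gamma)}{(1-\delta)(\gamma-1)} .
$$

Let $\gamma\downarrow1/(1-\delta)$. For $\delta>0$ this gives the first bound of the theorem, and the second follows from $-\ln(1-\delta)\le\delta/(1-\delta)$. For $\delta=0$ the right-hand side diverges. ∎

### 3.5 Gas with inertia

The equations linearized in [8] are the semilinear Euler equations. On a horizontal pipe they read

$$
p_t+\frac{\hat c^2}{A_e}q_x=0,\qquad q_t+A_ep_x=-\frac{\lambda_e\hat c^2}{2d_eA_e}\frac{q|q|}{p}.
$$

In the Riemann invariants $p^\pm=p\pm\hat cq/A_e$, they become

$$
p^\pm_t\pm\hat c\,p^\pm_x=\mp\,\omega\,\varphi_2(p^+-p^-),\qquad\omega=\frac{\lambda_e\hat c}{8d_e\,p}. \tag{19}
$$

Solutions are bounded functions that are Lipschitz, and satisfy (19), along almost every characteristic. At a node $\nu$, each incident pipe has an arriving invariant $p_e^{\rm arr}$ and a departing invariant $p_e^{\rm dep}$. We impose

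$$
p_e^{\rm dep}=p_\nu\ \text{ for all incident }e,\qquad\sum_e\frac{A_e}{2\hat c}\,(p_e^{\rm arr}-p_\nu)=\hat q_\nu , \tag{20}
$$

and use the common value $p_\nu$ in place of $p(\nu,t)$ in (6).

The second condition is mass conservation. The first is a semilinear analogue of the dissipative coupling in [11], and at a leaf it merely defines $p_\nu$. At an inner node it replaces pressure continuity: the pressure at a pipe end differs from $p_\nu$ by a relative amount equal to the Mach number.

**Theorem 3.10.** *Consider (19)–(20) under Assumption 3.1, with initial invariants $p_0^\pm$ taking values in $I$, and let $\beta=\sqrt{1-\delta}$. Then there is an equilibrium for which $p^\pm$, and hence $p$, take values in $I$. It satisfies (9) with $R=R_1$ against every benchmark whose invariants $z^\pm$ take values in $I^*$.*

*Proof. The node problem.* Fix $t$ and arriving values in $I$. Then (20) reads $p_\nu=\iota_\nu-\hat q_\nu(u)/C_\nu$, where $C_\nu=\sum_eA_e/(2\hat c)$ and $\iota_\nu\in I$ is a weighted mean of the arriving values. Let $\Phi'=\Pi$, and let $\beta_\nu=\beta$ at entries and $\beta_\nu=1$ elsewhere. Maximize the concave function

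$$
w(t,u)+\sum_\nu\beta_\nu C_\nu\,\Phi\big(\iota_\nu-\hat q_\nu(u)/C_\nu\big)
$$

over $U(t)$. The optimality condition is (7), and a maximizer can be chosen measurably in $t$.

If $p_\nu>p_+$, then $\hat q_\nu\ge0$ as in the proof of Theorem 3.3. This gives $p_\nu\le\iota_\nu$, a contradiction. The case $p_\nu<p_-$ is symmetric, so $p_\nu\in I$.

For two data sets $\iota,\tilde\iota$, adding the two optimality inequalities (7) gives

$$
\sum_\nu\beta_\nu\big(\Pi(p_\nu)-\Pi(\tilde p_\nu)\big)\big(\hat q_\nu(u)-\hat q_\nu(\tilde u)\big)\le0 .
$$

Since $\Pi$ is decreasing, it follows that

$$
\sum_\nu\beta_\nu C_\nu|\Pi(p_\nu)-\Pi(\tilde p_\nu)|\,|p_\nu-\tilde p_\nu|\le\sum_\nu\beta_\nu C_\nu|\Pi(p_\nu)-\Pi(\tilde p_\nu)|\,|\iota_\nu-\tilde\iota_\nu| .
$$

As $\Pi$ is bi-Lipschitz on $I$, the vector $(p_\nu)$ is a Lipschitz function of $\iota$, uniformly in $t$.

*Existence.* Let $\kappa$ bound $\omega|p^+-p^-|$ for $p^\pm\in I$, and add $\kappa p^\pm$ to both sides of (19). The right-hand side becomes $\kappa$ times a convex combination of $p^+$ and $p^-$, and it is Lipschitz on $I^2$.

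Take a time step $\tau<\min_e\ell_e/\hat c$ and evaluate the right-hand side at given $I$-valued functions. Integration along the characteristics that start at time $0$ determines the arriving values. The node problem then determines the departing values, from which we integrate along the remaining characteristics.

The resulting functions take values in $I$, and the map has Lipschitz constant $O(\tau)$ in $L^\infty$. For small $\tau$, independent of the data, it has a fixed point. Repeating the step gives an equilibrium on $[0,T]$.

*Efficiency.* Put

$$
E=\tfrac12\int\big(\Psi(p^+,z^+)+\Psi(p^-,z^-)\big)\,d\mu\in[0,RB].
$$

Both solutions have the same characteristics. Integrating along them expresses the change of $E$ as the time integral of a friction term and node terms.

Let $X=p^+-p^-$, $Y=z^+-z^-$ and $\omega^*=\lambda_e\hat c/(8d_ez)$. The friction term is

$$
-\tfrac12\int\Big(\omega\varphi_2(X)\,[\Psi_1]+\omega^*\varphi_2(Y)\,[\Psi_2]\Big)d\mu,\qquad[\Psi_j]=\Psi_j(p^+,z^+)-\Psi_j(p^-,z^-).
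$$

Write $[\Psi_j]$ as the average of $\Psi_{j1}X+\Psi_{j2}Y$ over the segment joining the two points. Lemma 3.8 with $\alpha=2$ then shows that this term is nonpositive.

By convexity of $\Psi$ and (20), the term at node $\nu$ satisfies

$$
\sum_e\frac{A_e}{2\hat c}\Big(\Psi(p_\nu,z_\nu)-\Psi(p_e^{\rm arr},z_e^{\rm arr})\Big)\le-\Psi_1(p_\nu,z_\nu)\,\hat q_\nu(u)-\Psi_2(p_\nu,z_\nu)\,\hat q^*_\nu .
$$

This gives (15), and the proof ends as for Theorem 3.4(a). ∎

## 4 Conclusion

For passive friction-dominated networks and firms that take hydrogen prices as given, local pressure is enough to organize the market. The resulting prices keep the pressure in its band, bound the operator's deficit, and give a performance guarantee that does not depend on the network. On each network with fixed station capacities, their worst-case ratio is within an additive constant of the best attainable with bounded look-ahead.

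Several questions remain open. For equal bands, the best ratio that these prices achieve uniformly over all networks lies between orders $r$ and $r^2$, and we have not determined it. With inertia, we have not treated pressure continuity at junctions, where our invariance argument fails. Flow limits, compressors, and firms that anticipate their own effect on the pressure also lie outside our results.

## Appendix A Function spaces

Let $H=L^2(\mathcal G,\mu)$, and let $V$ consist of the continuous functions on $\mathcal G$ that belong to $W^{1,3/2}$ on each pipe. Then $V\hookrightarrow C(\mathcal G)\hookrightarrow H\hookrightarrow V^*$, and the first embedding is compact. Set

$$
\mathcal W=\{p\in L^{3/2}(0,T;V):\ p_t\in L^3(0,T;V^*)\}.
$$

This space is reflexive, embeds continuously in $C([0,T];H)$, and contains $C^1([0,T];V)$ as a dense subset. By the Aubin–Lions lemma, it embeds compactly in $L^{3/2}(0,T;C(\mathcal G))$. See [16, Ch. 7] for these facts.

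**Lemma A.1.** *Let $p,z\in\mathcal W$, and let $\Psi\in C^2(\mathbb R^2)$ have bounded second derivatives. Then $\int\Psi(p,z)\,d\mu$ is absolutely continuous in $t$, with derivative $\langle p_t,\Psi_1(p,z)\rangle+\langle z_t,\Psi_2(p,z)\rangle$.*

*Proof.* The integrated identity holds for $p^n,z^n\in C^1([0,T];V)$. Choose such functions converging to $p,z$ in $\mathcal W$ and almost everywhere. Since $\nabla\Psi$ is Lipschitz, convergence in $C([0,T];H)$ gives convergence of $\int\Psi(p^n,z^n)\,d\mu$ at every time.

Moreover, $\Psi_j(p^n,z^n)\to\Psi_j(p,z)$ in $L^{3/2}(0,T;V)$. For the spatial derivative $\Psi_{j1}p^n_x+\Psi_{j2}z^n_x$, this follows from the convergence of $p^n_x,z^n_x$ and dominated convergence. We can therefore pass to the limit in the identity. ∎

If $(p,z)$ takes values in a compact rectangle, the lemma applies to any $\Psi$ that is $C^2$ near that rectangle, after a cutoff.
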